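# Structure Discrimination at Finite Amplitude: an Exact Test for Nonlinear Feedback in Nonresonant Contractive Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pole movements of linear approximations are used to reject block-oriented model structures. The known rules are necessary conditions only, and for closed loop systems they are justified only at vanishing amplitude. We study the best linear approximation (BLA) of a discrete-time system with a smooth, contractive state equation that has bounded derivatives. The input is Gaussian noise with a rational spectrum and any amplitude. We show that the BLA is meromorphic for $z\ne0$, and we locate its poles for feed-forward systems.

The main result is a converse. Assume also that the state equation is analytic, and that the linearization at one setpoint is minimal and nonresonant. Then a pole of this linearization stays fixed as the amplitude varies, for generic noise filters of every order, if and only if a local change of coordinates puts it in a linear block outside all nonlinear feedback loops. In particular, all these poles are fixed exactly when the system is locally a feed-forward connection of linear blocks and multivariate static nonlinearities. No block structure is assumed beforehand.

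## 1. Introduction

Block-oriented models describe a nonlinear system by linear dynamic blocks and static nonlinearities (Giri and Bai, 2010; Schoukens and Tiels, 2017). Before such a model is estimated, the user must decide whether it needs a nonlinear feedback loop.

Building on Lauwers *et al.* (2008), Schoukens *et al.* (2015) base this decision on linear measurements: feed-forward structures have fixed poles, while feedback can move them. They point out two limits of their theory. First, it uses infinitely small excitations, because the BLA of a cascade or a loop cannot be assembled from the BLAs of its parts. Second, a structure that passes the test may still be unable to describe the system. Esfahani *et al.* (2016) apply the test at finite amplitude. Their analysis is exact for parallel Wiener-Hammerstein systems, by the theorem of Bussgang (1952), and approximate for feedback systems. It again gives necessary conditions.

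In this paper we remove both limits for the feedback test. We consider contractive analytic state-space systems with bounded derivatives and a minimal, nonresonant linearization. For these we prove, pole by pole, that staying fixed is equivalent to lying outside the nonlinear loops (Theorem 10). Fixed poles therefore imply that a feed-forward block-oriented model exists near the setpoint, and globally under an invertibility condition (Theorem 11). A nonlinearity can be invisible to every Gaussian BLA (Section 5), so it is not evident that feedback must always show.

The link between the response of a noisy system and the spectrum of its Markov operator is well known in physics (Hänggi and Thomas, 1982; Santos Gutiérrez and Lucarini, 2022). Koopman operators of systems that are given as cascades are studied by Mohr and Mezić (2017) and Iacob *et al.* (2025). Geometric tests for feed-forward forms start from known state equations (Aranda-Bricaire and Moog, 2004; Respondek and Tall, 2004). Our test uses only second-order input-output statistics. We take these as exactly known and do not treat their estimation.

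Sections 2 and 3 develop the theory of the BLA at finite amplitude. Section 4 applies it to structure discrimination, and Section 5 gives examples.

## 2. Class of systems and excitation signals

### 2.1 Class of systems

We consider
$$x(t+1)=F(x(t),u(t)),\qquad y(t)=h(x(t),u(t)),\tag{1}$$
with $x\in\mathbb R^n$ and scalar $u,y$.

*Assumption 1 (Smooth contractive system).* $F$ and $h$ are $C^\infty$. Each partial derivative of $F$ of order at least one is bounded, and each partial derivative of $h$ grows at most polynomially. In some induced norm, $\|\partial_xF\|\le\rho_0<1$ everywhere. □

Each constant input then has a unique equilibrium. We select a setpoint and shift it to $x=0$, $u=0$. Put $F_0=F(\cdot,0)$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\partial_xF(0,0)$. For a multi-index $\alpha\in\mathbb N^n$ we write $\lambda^\alpha=\prod_j\lambda_j^{\alpha_j}$. The unit multi-indices are $e_j$.

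*Assumption 2 (Analytic system with a minimal, nonresonant linearization).* $F$ is real-analytic. The linearization at the setpoint is controllable and observable. For all $j,k$,
$$\lambda_j\lambda_k=\lambda^\alpha\quad\text{only if}\quad\alpha=e_j+e_k.\tag{2}$$
□

Remarks:

i) Condition (2) implies that $\lambda_j\neq0$, and that $\lambda_j=\lambda^\alpha$ only if $\alpha=e_j$.

ii) For nonzero stable poles, only finitely many $\alpha$ need to be checked. Condition (2) is thus open and dense, and it concerns only the poles of the small signal model.

### 2.2 Class of excitation signals

**Definition 1.** *Filtered Gaussian noise.* A filter of order $d$ consists of real $d\times d$ matrices $Z,\Gamma$ and a vector $c$. Its poles, the eigenvalues $\zeta_1,\dots,\zeta_d$ of $Z$, lie in the open unit disc. The excitation of amplitude $\sigma>0$ is the stationary signal
$$u(t)=\sigma v(t),\qquad v(t)=c^T\eta(t),\qquad \eta(t+1)=Z\eta(t)+\Gamma w(t),$$
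where $w$ is standard white Gaussian noise and $v\not\equiv0$. The filter is *admissible* if $\lambda_i\ne\lambda^\alpha\zeta^\beta$ for all $i$, all $\alpha$ and all $\beta\ne0$. □

Every nonzero rational power spectrum can be generated by a filter. Under Assumption 2, almost every filter is admissible, and so is every filter with $\max|\zeta_l|<\min|\lambda_j|$. "Almost every" refers to Lebesgue measure on $(Z,\Gamma,c)$.

## 3. Linear approximation at finite amplitude

**Definition 2.** *Best linear approximation.* Let $y$ be the stationary response of (1) to $u$. The BLA is the transfer function $G_\sigma(z)=\sum_k g(k)z^{-k}$ that minimizes $\mathbb E\{(y(t)-\mathbb Ey-(g*u)(t))^2\}$. □

To speak of its poles, we must continue $G_\sigma$ into the unit disc. Below, a set of amplitudes is *discrete* if it has no accumulation point in $(0,\infty)$.

**Theorem 3.** *Poles of the BLA.* Under Assumption 1, the following holds for every filter.

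1. For each $\sigma>0$, $G_\sigma$ extends to a meromorphic function on $\mathbb C\setminus\{0\}$, without poles in $|z|\ge1$.
2. For each $\lambda\ne0$, the set of $\sigma>0$ for which $\lambda$ is a pole of $G_\sigma$ is discrete or has a discrete complement.

Proof: See Appendix 1. □

**Theorem 4.** *Continuation of the small signal poles.* Let Assumptions 1 and 2 hold, and let the filter be admissible. For each $i$ there is a disc around $\lambda_i$ in which, for all small $\sigma$, $G_\sigma$ has exactly one pole $p_i(\sigma)$. This pole has an asymptotic expansion
$$p_i(\sigma)\sim\lambda_i+\sum_{k\ge1}p_{i,k}\sigma^k\qquad(\sigma\to0).$$
For a given filter order, each $p_{i,k}$ is a rational function of $(Z,\Gamma,c)$ that is regular at all admissible filters.

Proof: See Appendix 2. □

**Definition 5.** *Fixed and moving poles.* For a given admissible filter, $\lambda_i$ is *fixed* if it is a pole of $G_\sigma$ for all $\sigma>0$ outside a discrete set. Otherwise it *moves*. □

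Remark: The exceptional set allows for isolated pole-zero cancellations. By Theorem 3, any interval of amplitudes decides between the two cases, however far from zero it lies.

## 4. Structure discrimination

### 4.1 Feed-forward systems

**Definition 6.** *Feed-forward block-oriented system.* The state splits into blocks $x_1,\dots,x_q$ with
$$x_j(t+1)=A_jx_j(t)+f_j(x_1(t),\dots,x_{j-1}(t),u(t)),\qquad y=h(x,u),\tag{3}$$
where the $A_j$ are constant matrices. The static maps $f_j$ and $h$ may be multivariate. □

This form contains every loop-free connection of rational linear blocks and static nonlinearities. If the $A_j$ are stable and the $f_j$ have bounded derivatives, the contraction in Assumption 1 is obtained by rescaling the blocks.

**Theorem 7.** *Poles of a feed-forward system.* Let (3) satisfy Assumption 1. For every setpoint, filter and amplitude, each nonzero pole of the BLA is a finite product of eigenvalues of $A_1,\dots,A_q$ and $Z$, with repetitions allowed.

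Proof: We use the operator $P=P_\sigma$ and the contraction rate $\rho<1$ of Appendix 1. A pole $\nu\ne0$ is an eigenvalue of $P$. It has an eigenfunction $\varphi(x,\eta)$ with $K$ continuous, polynomially bounded derivatives, where $\rho^K<|\nu|$. Treat $\eta$ as block number $0$, with $A_0=Z$.

Suppose that $\varphi$ is not constant, and let $j$ be the last block on which it depends. Take a basis in which $A_j$ is upper triangular. Let $\theta$ be the first basis vector with $\partial_\theta\varphi\not\equiv0$, and let $\lambda$ be the corresponding diagonal entry. Then
$$\nu\,\partial_\theta\varphi=\partial_\theta P\varphi=P(\partial_{A_j\theta}\varphi)=\lambda P(\partial_\theta\varphi).$$
So $0<|\lambda|\le\rho$, and $\partial_\theta\varphi$ is an eigenfunction with eigenvalue $\nu/\lambda$.

The eigenvalue of a polynomially bounded eigenfunction has modulus at most one, because the moments of the state stay bounded. Repeating the step therefore leads, in fewer than $K$ steps, to a nonzero constant. Its eigenvalue is $1$, so $\nu$ is the product of the numbers $\lambda$ that were met. □

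### 4.2 Systems of unknown structure

A loop in the state equations may be caused by the choice of coordinates. We therefore use a definition that does not depend on that choice.

**Definition 8.** *Pole outside the nonlinear loops.* The pole $\lambda_i$ lies outside the nonlinear loops if there are real-analytic state coordinates $(x_a,x_b,x_c)$, centred at the setpoint, in which for small $(x,u)$
$$\begin{aligned}
x_a(t+1)&=F_a(x_a,u),\\
x_b(t+1)&=A_bx_b+f_b(x_a,u),\\
x_c(t+1)&=F_c(x_a,x_b,x_c,u),
\end{aligned}\tag{4}$$
and $\lambda_i$ is an eigenvalue of the constant matrix $A_b$. The parts $x_a$ and $x_c$ may be absent. □

One choice of coordinates will turn out to be optimal. Poincaré's theorem states that an analytic map is analytically conjugate to its linear part near a fixed point, provided that $0<|\lambda_j|<1$ and $\lambda_j\ne\lambda^\alpha$ for all $j$ and all $|\alpha|\ge2$ (Arnold, 1988). It gives complex coordinates $\xi_j=\psi_j(x)$ with $\psi_j\circ F_0=\lambda_j\psi_j$. By (2), each $\psi_j$ is unique up to a factor, even as a formal power series. We choose conjugate coordinates for conjugate poles. The system becomes
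$$\xi_j(t+1)=\lambda_j\xi_j+\gamma_j(\xi,u),\qquad \gamma_j(\xi,u)=\sum_{p\ge1}\sum_\alpha\gamma_{j,\alpha,p}\,\xi^\alpha u^p.\tag{5}$$
Controllability means that $\gamma_{j,0,1}\ne0$ for every $j$.

The formula $\psi_j=\lambda_j^{-k}\psi_j\circ F_0^k$ extends $\psi_j$ analytically to $\mathbb R^n$. It suffices to take $k=O(\log(2+|x|))$, so each derivative of $\psi_j$ grows at most polynomially.

**Definition 9.** *Modal graph.* The nodes are $1,\dots,n$. There is an edge $k\to j$ if $\gamma_j$ depends on $\xi_k$. An edge $j\to j$ counts as a cycle. □

**Theorem 10.** *Exact feedback test.* Under Assumptions 1 and 2, the following are equivalent for each $i$.

- (a) $\lambda_i$ is fixed for every admissible filter.
- (b) Node $i$ lies on no cycle of the modal graph.
- (c) $\lambda_i$ lies outside the nonlinear loops.

If they fail, there is a $d_0$ such that $\lambda_i$ moves for almost every filter of each order $d\ge d_0$. For these filters, $p_i(\sigma)\ne\lambda_i$ for all small $\sigma>0$.

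Proof:

*(a) implies (b), and the last claim.* Suppose that $i$ lies on a cycle. Appendix 3, which is the core of the argument, shows that $p_{i,k}\neq0$ for some $k\ge1$ and some admissible filter. Let $d_0$ be the order of that filter. Adding unused filter states with zero poles shows that the rational function $p_{i,k}$ is nonzero for every order $d\ge d_0$. Hence it is nonzero almost everywhere. For such filters, Theorem 4 gives $p_i(\sigma)\ne\lambda_i$ for all small $\sigma>0$, so $\lambda_i$ moves.

*(b) implies (a).* Let $J$ be the set of nodes with a path to $i$, so that $i\notin J$. Put $\omega=\bigwedge_{j\in J}d\psi_j$, with $\omega=1$ if $J$ is empty. In the space $B_{K,N}$ of Appendices 1 and 2, consider the closed subspace
$$V=\{\varphi:\ d_x\varphi\wedge\omega\equiv0\}.$$

Write $F_u=F(\cdot,u)$. No edge enters $J$ from outside, so near the setpoint the pullback $F_u^*\omega$ is a nonzero multiple of $\omega$. By analyticity, the two forms are linearly dependent everywhere, and $F_u^*\omega\ne0$ for a dense set of $(x,u)$. For $\varphi\in V$ we have $d_x(\varphi\circ F_u)\wedge F_u^*\omega=0$. Therefore $d_x(\varphi\circ F_u)\wedge\omega=0$ on that dense set, and hence everywhere. This proves $P_\sigma V\subset V$.

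It follows that $(z-P_\sigma)^{-1}$ preserves $V$ for large $z$. By analytic continuation it does so at every point of the resolvent set in $|z|>r$, where $r<|\lambda_i|$ bounds the essential spectral radius.

Since $\gamma_i$ depends only on $u$ and the $\xi_j$ with $j\in J$, analyticity gives $(\lambda_i-P_\sigma)\psi_i\in V$. But $\psi_i\notin V$. So $\lambda_i$ is an eigenvalue of $P_\sigma$ for every $\sigma$. For small $\sigma$, the only eigenvalue near $\lambda_i$ is the pole $p_i(\sigma)$ (Appendix 2). Thus $p_i(\sigma)=\lambda_i$ for small $\sigma$, and Theorem 3 shows that $\lambda_i$ is fixed.

*(b) implies (c).* Complex conjugation $j\mapsto\bar j$ is a symmetry of the modal graph. Let $J$ now be the set of nodes with a path to $i$ or $\bar i$. It contains neither $i$ nor $\bar i$, since a path between them, followed by its conjugate, would give a cycle through $i$. Let $x_a$, $x_b$ and $x_c$ be real coordinates formed from the real and imaginary parts of $(\xi_j)_{j\in J}$, of $\xi_i$, and of the remaining $\xi_j$. Then (5) has the form (4).

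*(c) implies (b).* Let $J$ index the poles of the subsystem $x_a$. The poles are distinct, so $i\notin J$. Apply Poincaré's theorem to $F_a(\cdot,0)$. By uniqueness, the resulting coordinates are the $\xi_j$ with $j\in J$. Hence no edge enters $J$ from outside.

Let $\theta^T$ be a left eigenvector of $A_b$ for $\lambda_i$. By nonresonance, there is a formal series $\chi(x_a)$ with
$$\lambda_i\chi(x_a)-\chi(F_a(x_a,0))=\theta^Tf_b(x_a,0).$$
Then $\theta^Tx_b+\chi(x_a)$ solves the equation of $\psi_i$, so it is a nonzero multiple of $\xi_i$. Consequently $\gamma_i$ is a multiple of
$$\theta^Tf_b(x_a,u)+\chi(F_a(x_a,u))-\lambda_i\chi(x_a).$$
All edges into $i$ thus come from $J$, and $i$ lies on no cycle. □

### 4.3 Existence of a feed-forward model

**Theorem 11.** *Fixed poles characterize feed-forward systems.* Let Assumptions 1 and 2 hold.

1. All of $\lambda_1,\dots,\lambda_n$ are fixed for every admissible filter if and only if an analytic change of state coordinates brings (1) into the form (3) near the setpoint.
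2. In that case, if $F_0$ is a diffeomorphism of $\mathbb R^n$, the change of coordinates can be taken global, and (3) holds for all states and inputs.
3. If some $\lambda_i$ moves for some admissible filter, then no feed-forward model that satisfies Assumption 1, of any order, has the same stationary responses as (1) to all excitations of Definition 1.

Proof: 1) In the form (3), each pole lies outside the nonlinear loops, so it is fixed by Theorem 10. Conversely, if all poles are fixed, the modal graph is acyclic. It stays acyclic when conjugate nodes are merged, because a new cycle would lift to a path from some $j$ to $j$ or $\bar j$. A topological ordering of the merged nodes turns (5) into (3).

2) If $F_0$ is a diffeomorphism, then $\psi_j=\lambda_j^{-k}\psi_j\circ F_0^k$ shows that the real form of $\psi$ is an analytic diffeomorphism of $\mathbb R^n$. The identities $\partial\gamma_j/\partial\xi_k=0$ extend by analyticity.

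3) By Theorem 7, for a given filter, the nonzero poles of the model's BLA lie in a set that does not depend on $\sigma$ and accumulates only at $0$. By Theorem 10, there is a filter for which $p_i(\sigma)\ne\lambda_i$ and $p_i(\sigma)\to\lambda_i\neq0$. These statements are incompatible. □

*Discussion:*

1) A single setpoint is enough. A randomly chosen filter of sufficiently high order decides the test with probability one. The required order $d_0$ depends on the system.

2) The test concerns the poles of the BLA itself. Even a feed-forward system can have a BLA with more than $n$ poles. The theorems do not apply to the poles of a lower order model that is fitted to it.

## 5. Examples

Throughout, $0<\lambda<1$ and $0<\kappa<1-\lambda$. We use the formula $g(k)=\mathbb E\{\partial y(k)/\partial u(0)\}$ of Appendix 1.

*Product poles occur.* Consider the Hammerstein-Wiener system $x(t+1)=\lambda x+f(u)$, $y=x+x^2$, with $f(u)=u+\log\cosh u$. For white noise and $k\ge1$,
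$$g(k)=(1+2\,\mathbb Ex)\,\lambda^{k-1}+2\,\mathbb E\{u\tanh u\}\,\lambda^{2(k-1)}.$$
At every positive amplitude, the BLA has an additional pole at $\lambda^2$.

*A setpoint sweep can miss a loop.* Consider
$$x(t+1)=\lambda x+u+\kappa\tanh^3\!\Big(x-\frac{u}{1-\lambda}\Big),\qquad y=x.$$
The small signal model is $1/(z-\lambda)$ at every setpoint. Take the periodic response to a small alternating input. The argument of $\tanh$ cannot vanish at both instants of a period, so the product of $\partial_xF$ over a period exceeds $\lambda^2$. This product does not depend on the coordinates, and it would equal $\lambda^2$ in the form (4). The loop therefore cannot be removed, and Theorem 10 detects it.

*White noise can miss a loop.* Consider $x(t+1)=\lambda x+u+\kappa\tanh(u)\tanh(x)$, $y=x$. For zero mean white noise, successive conditioning gives $g(k)=g(1)\lambda^{k-1}$ with $g(1)>0$, at every amplitude. For a first order filter with unit output variance and pole $0<\zeta<\lambda$, the recursion (10) of Appendix 2 gives
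$$p_1(\sigma)=\lambda+\frac{\kappa^2\zeta}{\lambda(1-\zeta)}\,\sigma^2+O(\sigma^3).$$

*A nonlinearity can be invisible.* Take a stable third order linear system with denominator $a(z)$. Add to its output the cubic Volterra term with kernel
$$H(z_1,z_2,z_3)=\prod_{l}\frac{1-z_l}{a(z_l)}\prod_{l<k}(1-z_lz_k).$$
This term is a cubic form in $(x,u)$. Since $H(z,e^{j\omega},e^{-j\omega})=0$ for all $\omega$, it does not contribute to the BLA for any Gaussian excitation or setpoint. By Theorem 10, a nonlinear loop cannot hide in this way under Assumptions 1 and 2.

## 6. Conclusions

For smooth contractive systems with bounded derivatives, the Gaussian BLA has well-defined poles at every amplitude. For analytic systems with a minimal, nonresonant linearization, the movement of the small signal poles identifies exactly which of them lie in nonlinear feedback loops. If none moves, a feed-forward block-oriented model with multivariate static blocks exists near the setpoint. Resonant poles, including repeated poles and pure delays, are not covered by this converse.

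## Appendix 1: Proof of Theorem 3

The use of a scale of weighted function spaces, here and in Appendix 2, follows the spectral method for iterated random maps (Hervé and Pène, 2010).

Fix the filter and a bounded range of amplitudes $\sigma\ge0$. Put $X=(x,\eta)$ and
$$\Phi_\sigma(X)=(F(x,\sigma c^T\eta),Z\eta),\qquad X'=\Phi_\sigma(X)+(0,\Gamma w),\qquad P_\sigma\varphi(X)=\mathbb E\varphi(X').$$
Choose a norm for $\eta$ with $\|Z\|<1$, and give it a large weight in the norm of $X$. Then $\|D\Phi_\sigma\|\le\rho<1$ on the whole range.

Let $B_{K,N}$ be the Banach space of complex $C^K$ functions with finite norm
$$\|\varphi\|_{K,N}=\max_{j\le K}\,\sup_X\frac{|D^j\varphi(X)|}{(1+|X|)^N}.$$
The operators $P_\sigma$ are uniformly bounded on each of these spaces. We always choose $K$ large first, and then $N$ large depending on $K$.

*Step 1: The BLA as a resolvent.* Start (1) from $x(-T)=0$. By contraction, the solution converges as $T\to\infty$ to the stationary solution, and $|x(t)|\le C\sum_{k\ge1}\rho_0^k|u(t-k)|$. The derivative $\partial y(t)/\partial u(t-k)$ is $O(\rho_0^k)$ in every $L^p$ with $p<\infty$, uniformly in $T$. Gaussian integration by parts, followed by $T\to\infty$, gives
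$$\mathbb E\{y(t)u(s)\}=\sum_{k\ge0}g(k)\,\mathbb E\{u(t-k)u(s)\},\qquad g(k):=\mathbb E\frac{\partial y(k)}{\partial u(0)}.$$
These are the normal equations of Definition 2, so $g$ is the BLA. This is the usual extension of Bussgang's theorem; compare Enqvist and Ljung (2005). As $g(k)=O(\rho_0^k)$, there are no poles in $|z|\ge1$.

Put
$$h_\sigma(X)=h(x,\sigma c^T\eta),\qquad L_\sigma\varphi=\mathbb E\{\partial_x\varphi(X(1))\,\partial_uF(x(0),u(0))\}.$$
The evolution of $\eta$ does not depend on $x$. The chain rule and the Markov property therefore give $g(k)=L_\sigma P_\sigma^{k-1}h_\sigma$ for $k\ge1$. For large $z$,
$$G_\sigma(z)=g(0)+L_\sigma(z-P_\sigma)^{-1}h_\sigma.\tag{6}$$

*Step 2: Meromorphic continuation.* Let $0<r<1$, and take $K$ with $4\rho^K<r$. For $j\le K$, the chain rule gives
$$|D^jP_\sigma\varphi(X)|\le\rho^K\,\mathbb E|D^K\varphi(X')|+C_K\max_{l<K}\mathbb E|D^l\varphi(X')|,$$
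where $C_K$ does not depend on $N$. Take $N$ with $4C_K\rho^N<r$.

Replace the weight by $W(X)=(\tau+|X|)^N$, which gives an equivalent norm $\|\cdot\|$. For large $\tau$ we have $\mathbb EW(X')\le2W(X)$ everywhere. Since $|\Phi_\sigma(X)|\le\rho|X|$, we also have $\mathbb EW(X')\le2\rho^NW(X)$ outside some ball. On that ball, the second term above is at most $C\|\varphi\|_{K-1,N+1}$. Hence, uniformly in $\sigma$,
$$\|P_\sigma\varphi\|\le r\|\varphi\|+C\|\varphi\|_{K-1,N+1}.\tag{7}$$

The embedding $B_{K,N}\subset B_{K-1,N+1}$ is compact by the Arzelà-Ascoli theorem. By Hennion (1993), an operator that is bounded in both norms and satisfies (7), with a compact embedding, has essential spectral radius at most $r$. Thus in $|z|>r$ the resolvent is meromorphic, and its poles are eigenvalues of finite multiplicity. Since $r$ is arbitrary, (6) proves the first claim. It also shows that each pole of $G_\sigma$ in $|z|>r$ is an eigenvalue of $P_\sigma$.

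*Step 3: Dependence on the amplitude.* For $\sigma>0$, rescale $\eta$ by $\sigma$. Then $h_\sigma$ becomes $h_1$, and $P_\sigma$ becomes
$$\tilde P_\sigma\varphi(X)=(2\pi\sigma^2)^{-d/2}\int\varphi\big(\Phi_1(X)+(0,\Gamma w)\big)\,e^{-w^Tw/(2\sigma^2)}\,dw.$$
This family is holomorphic in operator norm near each $\sigma_0>0$.

Let $\mu_\sigma$ be its stationary law. By contraction, $\tilde P_\sigma^k\varphi\to\mu_\sigma(\varphi)$ pointwise. So $1$ is an algebraically simple eigenvalue, with spectral projection $\varphi\mapsto\mu_\sigma(\varphi)1$. The functional $\mu_\sigma$ therefore extends holomorphically in $\sigma$, also on $B_{K-1,N}$. So do
$$g(0)=\mu_\sigma(\partial_uh),\qquad L_\sigma\varphi=\mu_\sigma\big(\tilde P_\sigma(\partial_x\varphi)\,\partial_uF\big).$$

Take $r<|\lambda|$. Separating the finite-dimensional spectral subspace near $\lambda$ and using Cramer's rule in (6), we obtain $G_\sigma(z)=n_1(z,\sigma)/n_2(z,\sigma)$ near $(\lambda,\sigma_0)$, with $n_1,n_2$ holomorphic. If $n_1\equiv0$, there is no pole. Otherwise, divide out of $n_1$ and $n_2$ the highest possible powers of $z-\lambda$. The remaining factors are nonzero at $(\lambda,\sigma)$ for all $\sigma\ne\sigma_0$ close to $\sigma_0$.

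The property "$\lambda$ is a pole of $G_\sigma$" is thus constant on a punctured neighbourhood of each $\sigma_0$. The second claim follows because $(0,\infty)$ is connected. □

## Appendix 2: Proof of Theorem 4

Fix $i$ and $r<|\lambda_i|$. Define
$$M\varphi(x,\eta)=\mathbb E\varphi(x,Z\eta+\Gamma w),\qquad U_p\varphi(x,\eta)=\partial_u^p\big[\varphi(F(x,u),\eta)\big]_{u=0}.$$
With $v=c^T\eta$, Taylor's formula in $u$ gives
$$P_\sigma=\sum_{p=0}^m\sigma^pP^{(p)}+O(\sigma^{m+1}),\qquad P^{(p)}=\frac{v^p}{p!}\,U_pM,\tag{8}$$
as operators from $B_{K+m+1,N}$ to $B_{K,N+m+1}$.

Write $[\xi^\alpha]$ for the Taylor coefficient at $x=0$ in the coordinates (5). Put
$$\ell_{\alpha\beta}(\varphi)=\mathbb E\,\partial_\eta^\beta[\xi^\alpha]\varphi(\cdot,\eta),\qquad \ell=\ell_{e_i,0}.$$
Here $\eta$ has its stationary law, whose covariance $\Sigma$ is rational in $(Z,\Gamma)$. These functionals obey three rules.

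- $\ell_{\alpha\beta}U_p$ is a combination of the $\ell_{\alpha'\beta}$ with $|\alpha'|\le|\alpha|+p$. In particular, $\ell_{\alpha\beta}U_0=\lambda^\alpha\ell_{\alpha\beta}$.
- For fixed $\alpha$ and $|\beta|$, the operator $M$ acts on the $\ell_{\alpha\beta}$ by a symmetric power of $Z$, with eigenvalues $\zeta^\beta$.
- By Gaussian integration by parts,
$$\ell_{\alpha\beta}(\eta_l\varphi)=\beta_l\,\ell_{\alpha,\beta-e_l}(\varphi)+\sum_k\Sigma_{lk}\,\ell_{\alpha,\beta+e_k}(\varphi).\tag{9}$$

*Step 1: $\lambda_i$ is a simple eigenvalue of $P_0$.* Take $q$ with $\rho^q<r$, and $K\ge2q$. Suppose that $P_0\varphi=\nu\varphi$ with $|\nu|>r$, and that $\ell_{\alpha\beta}(\varphi)=0$ for all $|\alpha|,|\beta|<q$. We claim that $\varphi=0$.

For $|\alpha|<q$, the function $\chi=[\xi^\alpha]\varphi$ satisfies $\nu^k\chi=(\lambda^\alpha)^kM^k\chi$. Differentiating gives $\nu^kD^q\chi=O(\rho^{qk})$ pointwise, so $\chi$ is a polynomial of degree less than $q$. It and all its derivatives have mean zero, so $\chi=0$. Therefore $|\varphi(X)|\le C|x|^q(1+|X|)^N$. This gives $\nu^k\varphi=P_0^k\varphi=O(\rho^{qk})$ pointwise, which proves the claim.

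Each generalized eigenspace of $P_0$ in $|z|>r$ thus injects into the finite-dimensional quotient defined by these functionals. On that quotient the eigenvalues are the $\lambda^\alpha\zeta^\beta$. By (2) and admissibility, $\lambda_i$ occurs only once. So it is algebraically simple, with spectral projection $\Pi_0\varphi=\ell(\varphi)\psi_i$.

*Step 2: The perturbed eigenvalue is a pole.* We use the theorem of Keller and Liverani (1999) in the following form. Suppose that a Banach space is compactly embedded in a weaker one. Let the $P_\sigma$ be uniformly bounded on both, satisfy (7) uniformly, and converge to $P_0$ as operators from the strong to the weak space. Take a small circle in $|z|>r$ around an isolated eigenvalue of $P_0$. Then for small $\sigma$ the circle lies in the resolvent set of $P_\sigma$. The associated spectral projections $\Pi_\sigma$ are uniformly bounded, have the same rank as $\Pi_0$, and converge to $\Pi_0$ from the strong to the weak space.

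The hypotheses hold by (7) and by (8) with $m=0$. So $P_\sigma$ has exactly one eigenvalue $p_i(\sigma)$ inside the circle, and it is simple. By (6), the residue of $G_\sigma$ there is $L_\sigma\Pi_\sigma h_\sigma$.

As $\sigma\to0$, we have $h_\sigma\to h_0$ in $B_{K,N}$. The $L_\sigma$ are uniformly bounded on $B_{K-1,N+1}$ and converge pointwise to $L_0$, by dominated convergence. The residue therefore tends to $L_0\Pi_0h_0$. At $\sigma=0$, (6) is the transfer function of the linearization, so this limit is its residue at $\lambda_i$. It is nonzero by minimality.

Hence, for small $\sigma$, $p_i(\sigma)$ is the unique pole of $G_\sigma$ inside the circle. In particular it does not depend on $(K,N)$.

*Step 3: The expansion.* Let $S$ be the inverse of $\lambda_i-P_0$ on $\ker\ell$, extended by $S\psi_i=0$. Put $\varphi_0=\psi_i$, and for $1\le k\le m$,
$$p_{i,k}=\sum_{l=1}^k\ell\big(P^{(l)}\varphi_{k-l}\big),\qquad \varphi_k=S\sum_{l=1}^k\big(P^{(l)}-p_{i,l}\big)\varphi_{k-l}.\tag{10}$$
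For large $K$ and $N$, this defines $\varphi_k\in B_{K+m+1-k,N+k}$.

Put $\hat\varphi=\sum_{k\le m}\sigma^k\varphi_k$ and $\hat p=\lambda_i+\sum_{1\le k\le m}p_{i,k}\sigma^k$. By (8), $(P_\sigma-\hat p)\hat\varphi=O(\sigma^{m+1})$ in $B_{K,N+m+1}$. Applying $\Pi_\sigma$ gives
$$(p_i(\sigma)-\hat p)\,\Pi_\sigma\hat\varphi=O(\sigma^{m+1}).$$
Since $\Pi_\sigma\hat\varphi\to\psi_i\neq0$ in the weak norm, $p_i(\sigma)=\hat p+O(\sigma^{m+1})$.

Finally, the three rules reduce (10) to a finite recursion for the numbers $\ell_{\alpha\beta}(\varphi_k)$. Its coefficients are rational in $(Z,\Gamma,c)$. The matrices to be inverted have the eigenvalues $\lambda_i-\lambda^\alpha\zeta^\beta$ with $(\alpha,\beta)\ne(e_i,0)$. These are nonzero for admissible filters, which proves the last claim. □

## Appendix 3: A cycle moves the pole

We assume that $p_{i,k}=0$ for all $k\ge1$ and all admissible filters, and we prove that $i$ lies on no cycle.

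We introduce a relation $k\prec j$, which says that some combination of input frequencies couples mode $k$ resonantly to mode $j$. We show that $i\not\prec i$, that $\prec$ is transitive, and that it contains every edge of the modal graph. The main tool is the factorization of a residue at an intermediate resonance. This idea is familiar from perturbation theory in physics (compare Cutkosky, 1960).

We work with formal power series in $\xi$. For $p\ge1$,
$$U_p1=0,\qquad U_p\xi_j=p!\sum_\alpha\gamma_{j,\alpha,p}\,\xi^\alpha.$$
Define $R(s)$ by $R(s)\xi^\beta=\xi^\beta/(s-\lambda^\beta)$. For a finite nonempty set $I$, put $\zeta_I=\prod_{l\in I}\zeta_l$ and
$$T_I(s;\zeta)=\sum U_{|I_q\setminus I_{q-1}|}\,R(s/\zeta_{I_{q-1}})\cdots U_{|I_2\setminus I_1|}\,R(s/\zeta_{I_1})\,U_{|I_1|}.\tag{11}$$
The sum runs over all chains $\emptyset\ne I_1\subsetneq\dots\subsetneq I_q=I$ with $q\ge1$. Each coefficient $[\xi^\alpha]T_I\xi^\beta$ is a finite sum, hence a rational function of $s$ and the $\zeta_l$.

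With $[m]=\{1,\dots,m\}$, define
$$a^m_{j,\alpha}(\zeta)=[\xi^\alpha]\,T_{[m]}(\lambda_j;\zeta)\,\xi_j\quad\text{restricted to}\quad\zeta_{[m]}=\lambda_j/\lambda^\alpha.$$
The denominators involve only $\zeta_I$ for proper nonempty subsets $I$, and these are not constant under the restriction. So $a^m_{j,\alpha}$ is a well-defined rational function of $\zeta_1,\dots,\zeta_{m-1}$. We write
$$k\prec j\quad\text{if}\quad a^m_{j,e_k}\not\equiv0\ \text{ for some }m\ge1.$$

*Step 1: $i\not\prec i$.* Take the filter of order $m$ with $Z=\operatorname{diag}(\zeta_l)$ and $\Gamma=\operatorname{diag}\big(\sqrt{1-\zeta_l^2}\big)$, where $0<\zeta_l<\min_j|\lambda_j|$. It is admissible, and the $\eta_l$ are independent with unit variance.

Let $H_\beta$ be the products of monic Hermite polynomials, so that $MH_\beta=\zeta^\beta H_\beta$. Then $\ell_{\alpha\beta}/\beta!$ is the coefficient of $\xi^\alpha H_\beta(\eta)$, and (10) can be evaluated in this basis. Since all $p_{i,k}$ vanish, (10) gives
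$$0=\sum_{l_1+\dots+l_q=2m}\ell\big(P^{(l_q)}S\cdots SP^{(l_2)}SP^{(l_1)}\xi_i\big),\tag{12}$$
where $q\ge1$ and all $l_1,\dots,l_q\ge1$.

Take the coefficient of $c_1^2\cdots c_m^2$ in (12). It is rational in $\zeta$ and vanishes on an open set, so it vanishes identically. In this coefficient, each $\eta_l$ is used exactly twice as a multiplier. In one variable, $\eta H_0=H_1$ and $\eta H_1=H_2+H_0$, and $\ell$ retains only Hermite degree zero. So the only intermediate Hermite polynomials that contribute are $\prod_{l\in I}\eta_l$, where $I$ is the set of indices used exactly once so far.

If $I\ne\emptyset$, the operator $MS$ multiplies $\xi^\beta\prod_{l\in I}\eta_l$ by $\zeta_I/(\lambda_i-\lambda^\beta\zeta_I)$. That is, it acts as $R(\lambda_i/\zeta_I)$. If $I=\emptyset$, its action does not depend on $\zeta$.

The set $I=[m]$ occurs at most once in a term. It occurs when the first factors use every index once, and the remaining factors use every index a second time. Each product of $p$ distinct terms $c_l\eta_l$ has coefficient $1$ in $v^p/p!$. Put $s=\lambda_i/\zeta_{[m]}$. After the indices in $J$ have been used a second time, the argument of $R$ is $s\zeta_J$. The terms in which $[m]$ occurs therefore add up to
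$$[\xi_i]\;T_{[m]}(s;\zeta^{-1})\,R(s)\,T_{[m]}(\lambda_i;\zeta)\,\xi_i,$$
where $\zeta^{-1}=(\zeta_1^{-1},\dots,\zeta_m^{-1})$.

All other terms are regular at a generic point of $\zeta_{[m]}=1$. Multiply the identity by $s-\lambda_i$ and approach such a point. By (2), $(s-\lambda_i)R(s)$ tends to the projection on $\xi_i$. We obtain
$$a^m_{i,e_i}(\zeta^{-1})\;a^m_{i,e_i}(\zeta)\equiv0.$$
One of these two rational functions must vanish identically, and $\zeta\mapsto\zeta^{-1}$ exchanges them. So $a^m_{i,e_i}\equiv0$ for every $m$, that is, $i\not\prec i$.

*Step 2: A residue formula.* Split $[m]$ into disjoint nonempty sets $I$ and $I'$. Let $\nu\ne0$ satisfy
$$\lambda_j\lambda^\alpha/\nu\ne\lambda^\beta\quad\text{for all }\beta\ne0.\tag{13}$$
Put $s=\lambda_j/\zeta_I$. In the domain of $a^m_{j,\alpha}$, the set $s=\nu$ is given by the two separate conditions $\zeta_I=\lambda_j/\nu$ and $\zeta_{I'}=\nu/\lambda^\alpha$. We claim that at its generic points
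$$\lim_{s\to\nu}(s-\nu)\,a^m_{j,\alpha}=\sum_{\beta:\ \lambda^\beta=\nu}\big([\xi^\alpha]\,T_{I'}(\nu;\zeta)\,\xi^\beta\big)\;a^{|I|}_{j,\beta}\big((\zeta_l)_{l\in I}\big).\tag{14}$$

On this set, $\zeta_J$ is constant only for $J=\emptyset,I,I',[m]$. So only the chains in (11) that pass through $I$ or $I'$ can be singular, and no chain passes through both.

The chains through $I$ add up to $T_{I'}(s;\zeta)R(s)T_I(\lambda_j;\zeta)$. They give the right side of (14).

The chains through $I'$ contain $R(\lambda_j\lambda^\alpha/s)$. By (13), this operator can be singular at $s=\nu$ only on the constants. The next factor $U_p$ annihilates the constants, so these chains do not contribute. This proves (14).

*Step 3: $\prec$ is transitive.* Let $k\prec l\prec j$. We may assume that $l\notin\{j,k\}$. Apply Step 2 with $\alpha=e_k$ and $\nu=\lambda_l$. Condition (13) holds, because $\lambda_j\lambda_k=\lambda_l\lambda^\beta$ is excluded by (2).

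The right side of (14) is $a^{|I'|}_{l,e_k}\,a^{|I|}_{j,e_l}$. The two factors depend on disjoint sets of variables, and both are nonzero for suitable $|I|$ and $|I'|$. Hence $k\prec j$.

*Step 4: If $a^m_{j,\alpha}\not\equiv0$ and $\alpha_k\ge1$, then $k\prec j$.* It suffices to show that $a^m_{j,\alpha+e_q}\not\equiv0$ implies $a^{m+1}_{j,\alpha}\not\equiv0$, since the multi-index can then be lowered step by step to $e_k$.

Apply Step 2 with $I=[m]$, $I'=\{m+1\}$ and $\nu=\lambda^\alpha\lambda_q$. Condition (13) holds, because $\lambda_j=\lambda_q\lambda^\beta$ forces $\beta=0$. Here $T_{I'}=U_1$, and
$$U_1\xi^\beta=\sum_l\beta_l\,\lambda^{\beta-e_l}\,\xi^{\beta-e_l}\sum_\delta\gamma_{l,\delta,1}\,\xi^\delta.$$
A term contributes to $\xi^\alpha$ only if $\alpha=\beta-e_l+\delta$. Together with $\lambda^\beta=\nu$, this gives $\lambda_l=\lambda_q\lambda^\delta$. By (2), we get $\delta=0$, $l=q$ and $\beta=\alpha+e_q$. The right side of (14) is therefore
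$$(\alpha_q+1)\,\lambda^\alpha\,\gamma_{q,0,1}\;a^m_{j,\alpha+e_q}.$$
It is nonzero, because $\gamma_{q,0,1}\ne0$ by controllability.

*Step 5: Every edge $k\to j$ satisfies $k\prec j$.* Suppose not. Among all $(j,k,\alpha,p)$ with $\gamma_{j,\alpha,p}\ne0$, $\alpha_k\ge1$ and $k\not\prec j$, take one with the smallest $p$. Let $\mathcal A$ be the ring of formal series in the variables $\xi_l$ with $l\prec j$. Note that $\xi^\alpha\notin\mathcal A$.

Let $1\le p'<p$. By minimality, $U_{p'}\xi_j\in\mathcal A$. If $l\prec j$, minimality also shows that the terms of $\gamma_l$ of degree less than $p$ in $u$ contain only variables $\xi_{l'}$ with $l'\prec l$. These variables belong to $\mathcal A$ by Step 3. Hence $U_{p'}$ preserves $\mathcal A$, and so does $R(s)$.

It follows that every chain with $q\ge2$ in $T_{[p]}(\lambda_j;\zeta)\xi_j$ gives an element of $\mathcal A$, and does not contribute to $\xi^\alpha$. The remaining chain gives
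$$a^p_{j,\alpha}=p!\,\gamma_{j,\alpha,p}\ne0.$$
By Step 4, $k\prec j$, which is a contradiction.

If $i$ were on a cycle, Steps 5 and 3 would give $i\prec i$, contrary to Step 1. □
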